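# Formally Optimizing Time-Series Anomaly Detection Metrics: Two Scores per Time Step Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-series anomaly detectors are judged by the events they catch and the alarms they raise, but they are built by training one score per time step and thresholding it. Wagner et al. (2025) formalized the evaluation through nine properties and two metrics, LARM and ALARM. We ask whether a detector can be trained to meet such a specification, and we find a sharp threshold. On series of length $n$, every convex loss with $d$ outputs can leave an ALARM regret of $\Omega(2n-d)-O(1)$, whatever post-processing follows. One score per step therefore loses a constant amount per step. With two scores per step, an explicit convex loss and a causal decoder bound the regret by the excess loss plus 2, for every length and every data distribution. A tenth verifiable property characterizes the metrics that this decoder turns into exact convex losses. The original nine do not suffice, since optimizing LARM is NP-hard. Finally, we construct a metric, CHARM, that has all ten.

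## 1 Introduction

A monitoring system is useful if it reports each fault early and once, and otherwise stays quiet. Metrics for *time-series anomaly detection (TSAD)* express this by counting detected events, false alarms, and delays (Lavin and Ahmad, 2015; Hundman et al., 2018; Xu et al., 2018). Wagner et al. (2025) state these requirements as nine formal properties. They report that none of 37 existing metrics has all nine, and they propose LARM and its refinement ALARM.

A metric describes the detector we want, but it does not tell us how to obtain one. The usual pipeline minimizes a convex point-wise loss, thresholds the resulting score, and repairs the alarms by smoothing or merging. This mismatch between training and evaluation is well recognized (Legnaro et al., 2026). To our knowledge, it was not known whether a better loss or better post-processing could remove it.

We show that, for ALARM, neither can. A second score per time step is needed, and it is enough. Our contributions are the following.

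- **A characterization.** One causal decoder turns a metric into an exact convex loss on two scores per step if and only if the metric has a tenth property. No decoder with fewer inputs does this for the whole class, and the decoder is unique in its dimension (Theorems 4.1 and 4.2).
- **A sharp threshold for ALARM.** With $(2-\varepsilon)n$ outputs, every convex loss can suffer regret linear in $n$. With $2n-1$ outputs, the regret is at most the excess loss plus 2 (Theorems 5.1 and 6.1).
- **A trainable metric with all nine properties.** CHARM admits exact convex training (Theorem 6.2). In contrast, optimizing LARM is NP-hard, and estimating label probabilities requires about $n^2/4$ outputs for every additive metric with the nine properties (Theorems 5.2 and 5.3).

## 2 What makes a metric trainable?

Under a convex loss, the average of two good outputs is again good. A decoder must respect this, or a small loss will not imply a good prediction.

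Take the ground truth $111111$ and the predictions $110000$ and $000011$. Each detects the anomaly with one alarm. Their average is $(\frac12,\frac12,0,0,\frac12,\frac12)$. A threshold in $(0,1)$ returns either $000000$, which misses the anomaly, or $110011$, which raises a redundant alarm.

Averaging also destroys information. The score $(\frac12,\frac12)$ is the average of $11$ and $00$, which raise half an alarm on average. It is also the average of $10$ and $01$, which raise a whole one.

**This suggests our approach:** a model should report how many alarms it wants to have started and how many it wants to have finished. These two counts can be averaged and rounded without either problem.

## 3 Related Work

**Evaluation metrics.** Kim et al. (2022) show that point adjustment overrates random predictions, and new metrics continue to appear (Li et al., 2026). We work in the framework of Wagner et al. (2025) and use their definitions of all existing metrics. These works concern evaluation and give no training guarantees.

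**Event-aware losses.** The closest work in aim is Legnaro et al. (2026). They build temporal rewards into a differentiable loss on one score per step and assess it empirically.

**Consistent surrogates.** Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) bound the dimension of exactly consistent convex losses. Our lower bound also quantifies the regret and covers non-convex continuous targets. The generic upper bound is the rank of the metric, which also governs methods that estimate expectations (Agarwal and Agarwal, 2015). We show that this rank is at least quadratic for additive metrics with the nine properties. The Lovász hinge uses one output per label but is inconsistent beyond the modular case (Finocchiaro et al., 2019).

**Discrete convexity.** Queyranne and Wolsey (2017) use cumulative variables to obtain tight formulations of on/off schedules. Our tenth property is discrete midpoint concavity, or $L^\natural$-concavity, in such variables. Its equivalence with concavity of the piecewise-linear extension is classical (Favati and Tardella, 1990; Murota, 2003), and we include a short proof. Rounding cumulative sums with a shared random shift is systematic sampling (Madow, 1949). What is new here is that event-level metrics are concave in these coordinates, that this is compatible with the nine properties, and that the resulting dimension is necessary.

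**Topological lower bounds.** Using the Borsuk–Ulam theorem against continuous encodings follows DeVore et al. (1989).

## 4 Formalizing Trainability

### 4.1 Formal Problem Setting

A metric $m(g,p)$ scores a prediction $p\in\{0,1\}^n$ against a ground truth $g\in\{0,1\}^n$, and higher is better. *Alarms* are the maximal runs of ones in $p$. *Anomalies* $A$ and *normal windows* $N$ are the maximal runs of ones and zeros in $g$. For a binary string $x$, let $k(x)$ be its number of runs of ones and $|x|$ its number of ones.

We restate the nine properties of Wagner et al. (2025). In each, $p$ and $q$ agree outside the windows mentioned. Property 5 requires $m(g,p)=m(g,q)$, and the others require $m(g,p)>m(g,q)$.

| Property | Condition |
|---|---|
| 1 | $p_A\ne0$ and $q_A=0$ |
| 2 | $p_A\neq0$, $q_A$ adds ones after the last one of $p_A$, and $k(q_A)=k(p_A)+1$ |
| 3 | $q_N$ adds a single one to $p_N$, and $k(q_N)=k(p_N)$ |
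| 4 | $k(p_N)<k(q_N)$ |
| 5 | $\lvert p_N\rvert=\lvert q_N\rvert$ and $k(p_N)=k(q_N)$ |
| 6 | $k(p_A)=k(q_A)$, $p_N=0$, and $\lvert q_N\rvert=1$ |
| 7 | $p_A$ adds a single one to $q_A$, and $k(p_A)\le k(q_A)$ |
| 8 | $\lvert p_A\rvert=\lvert q_A\rvert$, $k(p_A)=k(q_A)$, and $p_A$ has the earlier first one |
| 9 | $p_A$ moves a single one of $q_A$ earlier, and $k(p_A)\le k(q_A)$ |

If $g$ has $r(g)$ anomalies, their first metric is
$$\mathrm{LARM}=\frac1{r(g)}\sum_{A:\,p_A\ne0}\frac{1+\alpha(p_A)}{2^{k(p_A)}}-\sum_N\big(2k(p_N)+\beta(|p_N|)\big).$$
Here $\alpha$ takes values in $[0,1)$, $\beta$ takes values in $[0,1]$, and $\beta(0)=0$. The default is $\alpha(x)=\sum_jx_j2^{-j}$, with positions counted from the start of the window.

Their second metric uses four counts.

- $DA$ counts the anomalies that are the first anomaly met by some alarm.
- $TA$ counts the alarms that meet no anomaly.
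- $EA$ and $LA$ count the steps $i$ with $p_i=p_{i+1}=1$ and $g_ig_{i+1}$ equal to the pattern $01$ and $10$, respectively.

For an integer tolerance $t\ge1$, by default 2, put
$$C_t=DA-\tfrac1t\big(TA+\tfrac32EA+\tfrac12LA\big).$$
ALARM adds to $C_t$ the average of $(1+\alpha(p_A))2^{-k(p_A)}$ over the anomalies counted by $DA$ (zero if there are none). It then subtracts $\beta$ of the number of false positives. We only use that
$$|\mathrm{ALARM}-C_t|\le1.\tag{1}$$

### 4.2 Assumptions

**Assumption 1.** *The data $X_1,\dots,X_n$ and the ground truth have an arbitrary joint distribution. Detectors are causal: $p_i$ depends only on $X_1,\dots,X_i$ and independent randomness.*

This includes offline detection, since $X_1$ may contain the whole series. The *regret* of a detector is the best expected metric value of any causal detector minus its own.

**Assumption 2.** *Training minimizes a convex function of the model's outputs.*

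Formally, a *training scheme with $d$ outputs* consists of a convex set $Y\subset\mathbb R^d$, a real-valued loss $L(g,y)$ that is convex in $y$ and bounded below, and a *decoder* that maps $y$ to a possibly random prediction. The decoder is arbitrary, so it covers all thresholding and post-processing.

A *scorer* maps the data to $Y$. It is causal if the outputs used to decode step $i$ depend only on $X_1,\dots,X_i$. Its *excess loss* is its expected loss minus the infimum over causal scorers.

### 4.3 A Tenth Property

Let $S_i$ count the alarms that start at or before step $i$, and let $F_i$ count those whose last step is before $i$. Then $p_i=S_i-F_i$. Write $z(p)=(S_i,F_i)_{i\le n}$.

We let a model output real counts in the polytope $K$ defined by $S_0=F_0=0$ and
$$F_{i-1}\le F_i\le S_{i-1}\le S_i\le F_{i-1}+1\qquad(i=1,\dots,n).\tag{2}$$
The decoder draws one uniform $\theta\in[0,1)$ in advance and returns
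$$R_\theta(z)_i=\lfloor S_i+\theta\rfloor-\lfloor F_i+\theta\rfloor.$$
An alarm starts whenever $S+\theta$ reaches a new integer and ends when $F+\theta$ reaches it. Every metric extends to these scores through
$$\bar m(g,z)=\mathbb E_\theta\,m(g,R_\theta(z)).$$

Given two predictions $p,q$, pool their starting times and deal them alternately, in time order, to two new predictions $p^+,p^-$. Do the same with the finishing times. Formally, $z(p^+)$ and $z(p^-)$ are the coordinate-wise ceiling and floor of $(z(p)+z(q))/2$.

**Property 10 (sharing alarms).** *For all $g,p,q$,*
$$m(g,p^+)+m(g,p^-)\ge m(g,p)+m(g,q).$$

For example, $101$ and $000$ become $100$ and $001$. Under the ground truth $111$, a redundant alarm and a miss turn into two clean detections.

### 4.4 Is this property sufficient?

It is both sufficient and necessary for $-\bar m$ to be a convex loss.

**Theorem 4.1.** *The following are equivalent.*

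1. *$m$ has Property 10.*
2. *$\bar m(g,\cdot)$ is concave on $K$ for every $g$.*
3. *For every $g$ and every random prediction $p$, $\bar m(g,\mathbb Ez(p))\ge\mathbb E\,m(g,p)$.*

*In this case, $(K,-\bar m,R_\theta)$ is a training scheme with $2n-1$ outputs, and the regret of every causal scorer equals its excess loss.*

Statement 3 also gives a rule for ensembles. Averaging the counts of several detectors and rounding matches or beats their average performance in expectation, for every ground truth and every metric with Property 10 at once.

The construction is the only one of its size.

**Theorem 4.2.** *Consider a decoder on a convex set $Y\subset\mathbb R^d$ that returns each prediction with certainty at some point. Suppose its expected metric value is concave on $Y$ for every metric with Property 10 and every $g$. Then $d\ge2n-1$. If $d=2n-1$, the decoder has the same law as $R_\theta$ after an affine bijection $Y\to K$.*

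Both proofs are in Appendix A.

## 5 Where anomaly scores fail

The results in this section hold even without data. A distribution is then a law $P$ of the ground truth, which one can think of as a posterior, and a scorer is a point of $Y$. The proofs are in Appendix C.

**Theorem 5.1.** *For every tolerance $t\ge2$ there is $\kappa_t>0$ such that the following holds for all $n\ge3$ and all $d$, with*
$$\rho=\kappa_t(2n-3-d)-2.$$

1. *For every training scheme with $d$ outputs, there are a distribution $P$ and a sequence of outputs whose excess loss tends to 0, while the ALARM regret has limit inferior at least $\rho$.*
2. *For every continuous map $P\mapsto y(P)\in\mathbb R^d$ and every decoder, the ALARM regret of $y(P)$ is at least $\rho$ for some $P$.*

A perfect prediction scores $O(n)$. With one score per step, a constant fraction of this can be lost even with unlimited data and model capacity. By the second statement, dropping convexity does not help as long as the outputs depend continuously on the posterior.

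One could instead estimate label probabilities and compute the best decision from them. Call a metric *additive* if $m(g,p)=\sum_Wf_{g,W}(p_W)$, where $W$ ranges over the anomalies and normal windows of $g$. LARM is additive.

**Theorem 5.2.** *Let $m$ be additive with Properties 1–9, and let $\phi:\{0,1\}^n\to\mathbb R^d$. If an optimal prediction for every $P$ can be chosen as a function of $\mathbb E_P\phi(g)$, then $d\ge\lfloor(n-1)/2\rfloor^2-1$.*

For $n\ge7$, even exact point-wise anomaly probabilities thus fail for every such metric. The nine properties do not guarantee computational tractability either.

**Theorem 5.3.** *Given a list of ground truths with rational probabilities, it is NP-hard to find a prediction that maximizes the expected LARM score with the default $\alpha$. Moreover, LARM violates Property 10.*

## 6 Towards Trainable Evaluations

Event-level quantities have simple expressions in the two counts. Put $F_{n+1}=S_n$. For an anomaly $A$, let $e(A)$ be the last step of the preceding anomaly, or 0 if there is none.

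**Theorem 6.1.** *For $t\ge1$, define on $K$*
$$\begin{aligned}L(g,z)={}&-\sum_{A=[a,b]}\min\{1,\;S_b-F_a,\;S_b-S_{e(A)}\}+\frac1t\sum_{N=[a,b]}(F_{b+1}-S_{a-1})^+\\&+\frac1{2t}\sum_{A=[a,b]}\big(3(S_{a-1}-F_a)+(S_b-F_{b+1})\big).\end{aligned}$$
*This loss is convex and can be evaluated in $O(n)$ time. With the decoder $R_\theta$, every causal scorer satisfies, under every distribution,*
$$\text{ALARM regret}\;\le\;\text{excess loss}+2.$$

Together with Theorem 5.1, this determines the threshold for $t\ge2$. Convex training with regret bounded independently of $n$ needs $2n-O(1)$ outputs, and $2n-1$ suffice.

The constant 2 absorbs the two bounded terms of ALARM, which include its reward for timing within an anomaly. The next metric rewards timing on every anomaly and is trainable exactly. Let $H[a,b]$ be 1 if $p$ has a one in $[a,b]$, and 0 otherwise.

**Theorem 6.2.** *Fix a detection reward $w\ge1$ and an alarm cost $c\ge1$. For an anomaly $A=[a,b]$ of length $\ell$, put*
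$$f_A=wH[a,b]+\frac1\ell\sum_{i\in A}H[a,i]-\frac{(k(p_A)-1)^+}{\ell}+\sum_{i\in A}\frac{(b+1-i)\,p_i}{\ell^2(\ell+1)}.$$
*The **C**oncave **H**it and **A**la**R**m **M**etric*
$$\mathrm{CHARM}=\sum_Af_A-c\sum_N\Big(k(p_N)+\frac{|p_N|}{|N|}\Big)$$
*has Properties 1–10. Its extension can be evaluated in $O(n)$ time, and its regret equals the excess loss.*

The four terms of $f_A$ account for detection, delay, redundancy, and early coverage. CHARM is additive, so Theorem 5.2 applies to it. Probability estimation needs about $n^2/4$ outputs here, while convex training needs at most $2n-1$.

The same decoder serves many established metrics (Appendix B).

| Metric | Training with two scores |
|---|---|
| Point-wise, point-adjusted, event-wise, $k$-delay, and time-tolerant Recall, minus nonnegative costs per false positive and false alarm | exact |
| NAB | exact |
| Point-wise, point-adjusted, event-wise, $k$-delay, and reduced-length F1, with pooled counts | one convex problem per target value |
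| ALARM | within 2 |
| CHARM | exact |

## 7 Conclusion

A second score per time step makes event-level detection a convex training problem, and for ALARM it cannot be avoided. Property 10 identifies the metrics to which the construction applies exactly, and CHARM shows that it is compatible with the original nine.

The training guarantees require labeled or simulated anomalies, and they concern convexity in the outputs rather than in network weights. The lower bound is a worst-case statement that uses frequent short anomalies. We leave open whether some metric with Properties 1–9 can be trained with fewer than two scores per step.

## Appendix A. The Tenth Property

A *difference* means the difference of two coordinates of $z$, where the constant $S_0=0$ counts as a coordinate.

**Lemma A.1.** *The integer points of $K$ are the vectors $z(p)$. The polytope $K$ is their convex hull and has dimension $2n-1$. For $z\in K$, we have $z(R_\theta(z))=\lfloor z+\theta\rfloor$. A difference with value $\delta$ at $z$ is rounded to $\lfloor\delta\rfloor$ or $\lceil\delta\rceil$, with mean $\delta$.*

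*Proof.* At an integer point, exactly one of the four inequalities in (2) is strict for each $i$. With $p_i=S_i-F_i$, the four cases give $(p_{i-1},p_i)=10,11,01,00$ in this order. So $S$ increases exactly at a pattern $01$ and $F$ exactly at a pattern $10$, which means $z=z(p)$. The same four cases show that every $z(p)$ satisfies (2).

The map $u\mapsto\lfloor u+\theta\rfloor$ is monotone, fixes 0, and commutes with adding 1. It therefore preserves (2). Its mean is $u$, so every $z\in K$ is an average of integer points. The integer $\lfloor u+\theta\rfloor-\lfloor v+\theta\rfloor$ has mean $u-v$ and differs from $u-v$ by less than 1.

Finally, $F_1=0$ gives $\dim K\le2n-1$. The $2n-1$ monomials $p_i$ and $p_{i-1}p_i=S_{i-1}-F_i$ (for $i\ge2$) are linear in $z$. Together with the constant 1 they are linearly independent, so equality holds. ∎

**Lemma A.2.** *Suppose every difference of $z(p)$ takes at most two consecutive values under a random prediction $p$. Then $p$ has the law of $R_\theta(\mathbb Ez(p))$.*

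*Proof.* Let $z=\mathbb Ez(p)$. Each coordinate equals $\lfloor z_j\rfloor+B_j$, where $B_j\in\{0,1\}$ has mean $z_j-\lfloor z_j\rfloor$. No $B_j-B_l$ takes both values $1$ and $-1$, so the events $\{B_j=1\}$ are nested. The joint law of nested events is determined by their probabilities. By Lemma A.1, $R_\theta(z)$ satisfies the same hypothesis and has the same mean. ∎

**Proof of Theorem 4.1.**

*1 ⇒ 3.* Fix $g$ and $z\in K$. Among the laws with mean $z$, consider those that maximize $\mathbb E\,m(g,p)$. Among these, choose one that minimizes the expected sum of the squares of all differences. It exists by compactness.

Suppose some difference takes values at least 2 apart at two support points $p,q$. Move a small equal mass from $p$ and $q$ to $p^+$ and $p^-$. The mean is unchanged, and by Property 10 the expected metric does not decrease.

Since $z(p^+)-z(p^-)$ has entries in $\{0,1\}$, the two values of each difference keep their sum and are now at most 1 apart. No sum of squares increases, and one strictly decreases. This is a contradiction. By Lemma A.2, the chosen maximizer is the law of $R_\theta(z)$.

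*3 ⇒ 2.* Apply statement 3 to a mixture of $R_\theta(z)$ and $R_\theta(z')$.

*2 ⇒ 1.* At $z(p)$ the decoder returns $p$. At $(z(p)+z(q))/2$ it returns $p^+$ and $p^-$ with probability $1/2$ each. Midpoint concavity gives Property 10.

*Regret.* Every causal detector $p$ gives a causal scorer $z(p)$ with the same value. Every causal scorer gives a causal detector through $R_\theta$, again with the same value. Hence $\sup_z\mathbb E\,\bar m(g,z)=\sup_p\mathbb E\,m(g,p)$. Subtracting $\mathbb E\,\bar m(g,z)=\mathbb E\,m(g,R_\theta(z))$ proves the claim. ∎

**Proof of Theorem 4.2.** Let $T(y)\in K$ be the mean of $z(p)$ under the decoder. Each coordinate of $z$ and its negative have Property 10, so $T$ is affine. Its image contains every $z(p)$ and thus equals $K$. Hence $d\ge2n-1$, and in the case of equality $T$ is a bijection.

Assume equality and let $\Delta$ be a difference. The sum-of-squares argument above shows that $-\Delta^2$ has Property 10. Given $y$, let $\lambda$ be the law of $R_\theta(T(y))$, and let $y_p$ be a point that decodes to $p$. Injectivity gives $y=\sum_p\lambda_py_p$. By concavity, the second moment of $\Delta$ under the decoder at $y$ is at most that under $\lambda$.

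An integer random variable with mean $\delta$ has minimal second moment exactly when it is supported on $\{\lfloor\delta\rfloor,\lceil\delta\rceil\}$. This holds under $\lambda$, hence also under the decoder. Lemma A.2 completes the proof. ∎

**Unconstrained outputs.** A model need not enforce (2). Let $\pi:\mathbb R^{2n}\to K$ clip, in time order, $F_i$ to $[F_{i-1},S_{i-1}]$ and $S_i$ to $[S_{i-1},F_{i-1}+1]$. This map is causal, fixes $K$, and is 1-Lipschitz in the maximum norm.

The extension $\bar m$ is Lipschitz, because $R_\theta(z)\ne R_\theta(z')$ has probability at most $\|z-z'\|_1$. Let $\Lambda$ be a Lipschitz constant for the maximum norm. Under Property 10,
$$L(g,y)=\min_{z\in K}\big(-\bar m(g,z)+\Lambda\|y-z\|_\infty\big)$$
is convex, equals $-\bar m$ on $K$, and is at least $-\bar m(g,\pi(y))$. With the decoder $R_\theta\circ\pi$, the regret is therefore at most the excess loss.

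## Appendix B. ALARM, CHARM, and Existing Metrics

Number the alarms in time order. Alarm $j$ starts by step $b$ if and only if $j\le S_b$. Its last step is at least $a$ if and only if $j>F_a$. This gives the following formulas.

| Quantity | Formula |
|---|---|
| $p_i$ | $S_i-F_i$ |
| $p_{i-1}p_i$ | $S_{i-1}-F_i$ |
| $k(p_{[a,b]})$ | $S_b-F_a$ |
| $H[a,b]$ | $\min\{1,S_b-F_a\}$ |
| $(k(p_{[a,b]})-1)^+$ | $(S_b-F_a-1)^+$ |
| number of alarms contained in $[a,b]$ | $(F_{b+1}-S_{a-1})^+$ |
| indicator that $DA$ counts $A=[a,b]$ | $\min\{1,S_b-\max(F_a,S_{e(A)})\}$ |

The last row holds because $A$ is counted exactly when some alarm meets it and starts after $e(A)$.

**Lemma B.1.** *The extension of each quantity in the table is given by the same formula on all of $K$.*

*Proof.* Each formula applies to one difference a function that is affine between consecutive integers. In the last row, use whichever of $F_a$ and $S_{e(A)}$ is larger at $z$, since rounding preserves their order. Now apply Lemma A.1. ∎

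**Proof of Theorem 6.1.** With $p_0=p_{n+1}=0$, we have $EA=\sum_{A=[a,b]}p_{a-1}p_a$ and $LA=\sum_{A=[a,b]}p_bp_{b+1}$. The count $TA$ is the number of alarms contained in normal windows. Lemma B.1 gives $L=-\overline{C_t}$, and each summand of $L$ is convex. By Theorem 4.1, the regret for $C_t$ equals the excess loss. By (1), the regrets for $C_t$ and ALARM differ by at most 2. ∎

**Proof of Theorem 6.2.** Suppose $p_A\neq0$ has its first one at step $s$. Then
$$f_A=w+\frac{b+1-s}\ell-\frac{k(p_A)-1}\ell+\omega(p_A),$$
where $\omega$ has positive, strictly decreasing weights with total $1/(2\ell)$. Also, $f_A=0$ if $p_A=0$.

*Property 1.* Since $k(p_A)\le\ell$ and $w\ge1$, we have $f_A>0$.

*Property 2.* Passing to $q$ keeps $s$, loses $1/\ell$, and gains at most $1/(2\ell)$.

*Properties 3 and 5.* The cost of $N$ depends only on $k(p_N)$ and $|p_N|$, and it strictly increases with the latter.

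*Property 4.* We have $k(p_N)+|p_N|/|N|\le k(p_N)+1\le k(q_N)<k(q_N)+|q_N|/|N|$.

*Property 6.* For a fixed alarm count, $f_A$ varies by at most $(\ell-1)/\ell+1/(2\ell)<1$. The false alarm costs more than $c\ge1$.

*Properties 7 and 9.* Both patterns are nonzero. Under $p$, the first one is no later, the alarm count is no larger, and $\omega$ is strictly larger.

*Property 8.* The delay term gains at least $1/\ell$, and $\omega$ loses at most $1/(2\ell)$.

*Property 10.* By Lemma B.1, the extension is a sum of $O(n)$ concave terms. Theorem 4.1 gives Property 10 and the regret identity. ∎

**Existing metrics.** Each listed Recall is a nonnegative combination of terms $H[a,b]$ with coefficients that depend only on $g$. False positives and both notions of false alarms have convex extensions.

Up to a positive normalization and a constant, NAB is linear in the false positives and pays $v_s$ for a first hit at step $s$ of $[a,b]$. Here $v_a\ge\dots\ge v_b\ge v_{b+1}$, where $v_{b+1}$ is the value of a miss. The payment equals $v_{b+1}+\sum_{i=a}^b(v_i-v_{i+1})H[a,i]$, whose extension is concave.

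Each listed F1 score has the form $2TP/(TP+FP+M)$. Here $TP$ is a nonnegative combination of terms $H[a,b]$, the term $M$ depends only on $g$, and $FP$ is the number of false positives or $TA$. For $\lambda\in[0,1]$, the pooled ratio $2\mathbb E[TP]/\mathbb E[TP+FP+M]$ is at least $\lambda$ exactly when
$$\mathbb E[(2-\lambda)TP-\lambda FP-\lambda M]\ge0.$$
The expression in brackets has Property 10.

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

There are $D=2n-3$ intervals of length 2 or 3 in $[n]$. We first show that the expected values of alarms on these intervals can be chosen independently.

**Lemma C.1.** *For $t\ge2$ there is $\eta>0$, independent of $n$, with the following property. There is a continuous family of distributions $P_x$, $x\in[-1,1]^D$, with a common support, such that*
$$\mathbb E_{P_x}C_t(g,p)=\sum_{B\text{ alarm of }p}V_x(B),$$
*where $V_x(B)=\eta x_B$ if $|B|\in\{2,3\}$, and $V_x(B)\le0$ otherwise.*

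*Proof.* We use ground truths without adjacent ones. Given parameters $\mu_i$ and $\nu_i$, prescribe the law of $(g_i,g_{i+1},g_{i+2})$ as follows.

| $101$ | $100$ | $001$ | $010$ | $000$ |
|---|---|---|---|---|
| $\nu_i$ | $\mu_i-\nu_i$ | $\mu_{i+2}-\nu_i$ | $\mu_{i+1}$ | $1-\mu_i-\mu_{i+1}-\mu_{i+2}+\nu_i$ |

Consecutive laws agree on their shared pair. If all entries are positive, they define a second-order Markov chain with $\Pr(g_i=1)=\mu_i$. Its support is the set of all strings without adjacent ones. All entries are positive at the base point
$$\mu_i=\mu=\frac1{2t},\qquad\nu_i=\nu=\mu\,\frac{t-1}{t+1}.$$

Anomalies have length one, so no two alarms meet the same anomaly. Thus $DA$ counts the alarms that meet an anomaly, and the expectation of $C_t$ is the sum, over all alarms $[a,b]$, of
$$V[a,b]=\Big(1+\frac1t\Big)\Pr(g_{[a,b]}\ne0)-\frac1t-\sum_{i=a}^{b-1}\frac{\mu_i+3\mu_{i+1}}{2t}.$$
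In particular,
$$V[i,i]=(1+\tfrac1t)\mu_i-\tfrac1t,\tag{3}$$
$$V[i,i+1]=(1+\tfrac1{2t})\mu_i+(1-\tfrac1{2t})\mu_{i+1}-\tfrac1t,\tag{4}$$
$$V[i,i+2]-V[i,i+1]=(1+\tfrac1t)(\mu_{i+2}-\nu_i)-\tfrac{\mu_{i+1}+3\mu_{i+2}}{2t},\tag{5}$$
and, for $b\ge a+3$,
$$V[a,b]-V[a,b-1]\le(1+\tfrac1t)\Pr(g_{[b-3,b]}=0001)-\tfrac{\mu_{b-1}+3\mu_b}{2t}.\tag{6}$$

At the base point, (3) equals $(1-t)/(2t^2)<0$, while (4) and (5) vanish. Moreover,
$$\Pr(0001)=\Pr(001)\,\frac{\Pr(000)}{\Pr(000)+\Pr(100)}<\Pr(001),$$
so comparison with (5) shows that the right side of (6) is negative.

Each of these expressions is a fixed continuous function of at most six parameters. Hence there are $\varepsilon,\gamma>0$, depending only on $t$, with the following property. If every parameter is within $\varepsilon$ of the base point, then all table entries are positive, (3) is negative, and the right side of (6) is at most $-\gamma$.

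Put $\eta=\min\{\gamma,\varepsilon/(t+4)\}$. Given $x$, set $\mu_n=\mu$ and solve (4) backwards so that $V[i,i+1]=\eta x_{[i,i+1]}$. By induction,
$$|\mu_i-\mu|\le\frac{\eta+(1-\frac1{2t})t\eta}{1+\frac1{2t}}=t\eta.$$
Next, solve (5) for $\nu_i$ so that $V[i,i+2]=\eta x_{[i,i+2]}$. This gives $|\nu_i-\nu|\le(t+4)\eta$.

All parameters are affine in $x$ and lie within $\varepsilon$ of the base point. Alarms of length one have negative value, and alarms of length at least four have value at most $\eta-\gamma\le0$. ∎

**Lemma C.2.** *For every continuous $y:[-1,1]^D\to\mathbb R^d$ and every decoder, there is $x$ such that $y(x)$ has ALARM regret at least $\eta(D-d)/14-2$ under $P_x$.*

*Proof.* We may assume $d<D$. Let $U\subset\mathbb R^D$ consist of the vectors $(f(1),\dots,f(D))$ for polynomials $f$ of degree at most $d$. It has dimension $d+1$, and each nonzero $v\in U$ has at most $d$ zero entries. So the $(d+1)$-st smallest absolute entry $\tau(v)$ is positive, and it is continuous in $v$.

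Let $x(v)$ be $v/\tau(v)$ with its entries clipped to $[-1,1]$. This map is continuous and odd, and $\|x(v)\|_1\ge D-d$.

The Borsuk–Ulam theorem states that a continuous map from the $d$-sphere to $\mathbb R^d$ agrees at some pair of antipodal points. Apply it to $v\mapsto y(x(v))$ on the unit sphere of $U$. We obtain $x$ with
$$y(x)=y(-x),\qquad\|x\|_1\ge D-d.$$
The decoded prediction has the same law for $P_x$ and $P_{-x}$. Since $V_x(B)+V_{-x}(B)\le0$ for every interval $B$, its two expected values of $C_t$ sum to at most 0.

Now split the intervals of length 2 by their start modulo 3, and those of length 3 by their start modulo 4. Within each of these seven classes, the intervals are disjoint and non-adjacent, so any subset forms the alarms of a prediction. Choosing the intervals with $x_B>0$ in the best class shows that the optimum under $P_x$ is at least $\frac\eta7\sum_B(x_B)^+$. Likewise, the optimum under $P_{-x}$ is at least $\frac\eta7\sum_B(-x_B)^+$.

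The two regrets for $C_t$ therefore sum to at least $\eta(D-d)/7$. One of them is at least half of this, and (1) costs at most 2. ∎

Statement 2 of the theorem follows with $\kappa_t=\eta/14$.

For statement 1, shift the loss so that $L\ge0$, and put $L^*(x)=\inf_y\mathbb E_{P_x}L(g,y)$. As $x'\to x$, all ratios $P_{x'}(g)/P_x(g)$ on the common support tend to 1. Hence
$$\mathbb E_{P_{x'}}L(g,y)=(1+o(1))\,\mathbb E_{P_x}L(g,y)\quad\text{uniformly in }y,\tag{7}$$
and $L^*$ is continuous.

Fix an integer $j\ge1$. For each $y\in Y$, the set of $x$ at which $y$ has excess loss below $1/j$ is open, and these sets cover the cube. Take a finite subcover and a subordinate partition of unity. The corresponding weighted average of the points $y$ is a continuous map into $Y$. By convexity, its excess loss is below $1/j$ everywhere.

Lemma C.2 now gives $x_j$ and $y_j$ such that, under $P_{x_j}$, the point $y_j$ has excess loss below $1/j$ and regret at least $\rho$. Pass to a subsequence with $x_j\to x$. By (7), the excess loss of $y_j$ under $P_x$ tends to 0. ALARM is bounded for fixed $n$, so replacing $P_{x_j}$ by $P_x$ changes the regret by $o(1)$. ∎

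### C.2 Proof of Theorem 5.2

Write $M_p=m(\cdot,p)$ for the vector of scores of $p$ under all ground truths. By Properties 1, 4, and 7, every $p\ne g$ can be improved: clear a normal window, hit a missed anomaly, or extend an alarm inside an anomaly. Thus each $p$ is the unique optimum for the ground truth $g=p$, and for all nearby distributions.

It follows that no three vectors $M_p$ are collinear, since the middle one could never be uniquely optimal. Triple ties therefore have codimension at least two in the simplex of distributions.

Given $p$ and $q$, join interior distributions at which they are uniquely optimal by a generic segment. The optimum changes finitely often along it. Each change occurs at an interior distribution $P$ with exactly two optimal predictions $r,r'$.

We claim that $M_r-M_{r'}$ lies in $Z=\operatorname{span}(1,\phi_1,\dots,\phi_d)$. Otherwise some vector $u$ is orthogonal to $Z$ but not to $M_r-M_{r'}$. For small $\varepsilon$, the distributions $P\pm\varepsilon u$ then have the same expectation of $\phi$ and different unique optima, a contradiction. Summing along the segment gives $M_p-M_q\in Z$.

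Let $h=\lfloor(n-1)/2\rfloor$, and identify predictions with their sets of ones. For $i\in[1,h]$ and $j\in[h+2,2h+1]$, put
$$J_{ij}=M_{\{i,j\}}-M_{\{i\}}-M_{\{j\}}+M_\emptyset\in Z.$$
Evaluate $J_{ij}$ at the ground truth with the single anomaly $[a,b]$, where $a\in[1,h]$ and $b\in[h+2,2h+1]$. If $a\le i$ and $j\le b$, the value is negative by Properties 1 and 2. Otherwise $i$ and $j$ lie in different windows, and the value is zero by additivity.

Ordered by interval length, this $h^2\times h^2$ matrix is triangular with nonzero diagonal. Hence $d+1\ge h^2$. ∎

### C.3 Proof of Theorem 5.3

For Property 10, take $g=11111$, $p=10101$, and $q=10000$. Then $p^+=10100$ and $p^-=10001$. The sum of the two LARM scores drops from $245/256$ to $202/256$.

For hardness, we reduce from unweighted maximum cut, which is NP-hard (Garey et al., 1976). Given a graph on vertices $1,\dots,v$, put $u=2v+1$. The series consists of $u$ consecutive pairs of *cells*. Each cell consists of a separator step, then $\ell$ padding steps, then one *site*. Vertex $j$ corresponds to pair $2j$.

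A partition of the cells into groups of consecutive cells defines a ground truth that is zero exactly at the first separator of each group. Let $\varphi(0)=0$ and $\varphi(k)=2^{-k}$ for $k\ge1$. For a prediction supported on sites, LARM is the average over the groups of $\varphi(\text{number of flagged sites})$, plus an error in $[0,2^{-\ell}]$. We ignore this error until the last step.

**Forcing one site per pair.** Call a prediction *valid* if it flags exactly one site in each pair and nothing else. Let $g^\circ$ be one exactly on the sites, and let $g^\bullet$ be given by the partition into pairs. Put
$$\Phi=\mathrm{LARM}(g^\circ,\cdot)+2\,\mathrm{LARM}(g^\bullet,\cdot).$$
Flagging any step other than a site gives $\Phi\le\frac34-2+2=\frac34$. Otherwise, a pair with zero, one, or two flagged sites contributes $0$, $\frac{11}{8u}$, or $\frac{10}{8u}$. So valid predictions score $\frac{11}8$, and all others score at least $\frac1{8u}$ less.

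**Encoding the cut.** For a valid prediction, let $\xi_i\in\{0,1\}$ indicate that the first site of pair $i$ is flagged. For even $i<j$, we use the three partitions below. All remaining cells are grouped in whole pairs and contribute constants.

- One group is pair $i-1$ with the first cell of pair $i$, and the next is the second cell alone. They contribute $\varphi(1+\xi_i)+\varphi(1-\xi_i)=1-\frac34\xi_i$.
- One group is the first cell of pair $i$, and the next is its second cell with pair $i+1$. They contribute $\varphi(\xi_i)+\varphi(2-\xi_i)=\frac14+\frac34\xi_i$.
- The groups are the first cell of pair $i$, the second cell of pair $j$, and everything between them. They contribute $\varphi(\xi_i)+\varphi(1-\xi_j)+2^{-(j-i-\xi_i+\xi_j)}$. This equals an affine function minus $2^{-(j-i+1)}\xi_i\xi_j$.

The third type supplies every negative product term, and the first two supply linear terms of either sign. Hence some nonnegative combination $\Psi$ of these LARM scores equals, on valid predictions, a constant plus the cut size
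$$\sum_{\text{edges }\{a,b\}}\big(\xi_{2a}+\xi_{2b}-2\xi_{2a}\xi_{2b}\big).$$
Its weights are rational, have polynomial bit length, and do not depend on $\ell$. Let $W$ be one plus their sum. Then $\Psi<W$ for all predictions, and $\Psi\ge0$ for valid ones.

**Combining the two.** Choose $\ell$ of polynomial size with $(32u+1)W2^{-\ell}<1$, and consider $16uW\Phi+\Psi$. The ignored errors sum to a number in $[0,1)$. An invalid prediction loses at least $2W$ in the first term and gains less than $W$ in the second, so every maximizer is valid. Cut sizes are integers, so every maximizer encodes a maximum cut. Normalizing the weights to probabilities completes the reduction. ∎
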